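# The feature-learning staircase melts at effective width $\sqrt d$

Claude

*Autonomous unpublished manuscript*

## Abstract

Nguyen and Barbier predict that a Bayes-optimal student acquires the features of a wide one-hidden-layer teacher one at a time, in the order of their readouts. We show that this staircase has a resolution limit. Take a Lipschitz activation, $k$ exchangeable unit features in dimension $d$ (for instance orthonormal ones), and power-law readouts. If the effective width satisfies $\sqrt{d\ln k}\ll k_c\le k/3$, then for every student the learned features form an initial segment of length comparable to $k_c$ with vanishing probability.

We then determine what happens instead. Here we assume i.i.d. spherical features, a generic Lipschitz activation of information exponent at least three, readout exponent $\beta>1$, width $k\le d^{3/2-c}$, and polynomially many samples $n\ge d^{2+c}$. The cutoff at $k_c$ becomes a front of width proportional to $k_c/\sqrt d$, with an explicit constant. Inside it, the Bayes predictor learns each feature either at the predicted strength or not at all. These outcomes are asymptotically independent, and their probabilities follow a Gaussian profile. The main step is a proof that, given the data, a feature at or below threshold shares only $o(\sqrt d)$ nats with all the others together.

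## 1 Introduction

One explanation of neural scaling laws is that a smooth power law is the sum of many abrupt learning events [2, 3, 4]. Nguyen and Barbier [1] gave this idea a precise Bayes-optimal form for teachers of width $k=\Theta(d)$. In their heuristic fixed-point equations, a feature is learned exactly when its signal-to-noise ratio exceeds a threshold $\lambda_\sigma$. The learned set is then $\{1,\dots,k_c\}$, and each increment of $k_c$ produces a step in the learning curve.

Consecutive steps are separated by a relative change of order $1/k_c$ in the sample size. A formula that is exact to leading order therefore cannot decide whether they exist. We ask:

**Q1.** *Up to what effective width can any student learn the features in order?*

**Q2.** *What does the Bayes-optimal student do beyond that width?*

**Paper organization.** Section 2 states the results and Section 3 interprets them. Section 4 derives them from three auxiliary statements, which are proved in the appendices. Section 5 lists the limitations.

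### 1.1 Problem setup

**Notations.** Constants $c,C>0$ may change from line to line, and $\lesssim$ hides powers of $\ln d$. A quantity is *negligible* if it is $O(d^{-D})$ for every $D$. An event holds *w.o.p.* if its complement has negligible probability. We write $du$ for the uniform law on $\mathbb S^{d-1}$ and $\Phi$ for the standard normal distribution function.

**Teacher and dataset.** The data $\mathcal D=(x_\mu,y_\mu)_{\mu\le n}$ satisfy
$$y_\mu=f(x_\mu)+\sqrt\Delta\,z_\mu,\qquad f(x)=\sum_{j\le k}v_j\,\sigma(w_j\cdot x),$$
with independent standard Gaussian $x_\mu$ and $z_\mu$. The readouts $v_1\ge\dots\ge v_k>0$ are known, and the unit vectors $W=(w_j)$ are not. Put
$$\lambda_j=\frac{nv_j^2}{d\Delta}.$$

Let $g(m)=\mathbb E\,\sigma(G)\sigma(G')$ for standard Gaussians with correlation $m$, and define
$$\psi(m)=-m-\ln(1-m),\qquad F(\lambda,m)=\lambda g(m)-\psi(m),\qquad \lambda_\sigma=\inf_{0<m<1}\frac{\psi(m)}{g(m)}.$$

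**Students.** A *learning criterion* is any measurable, possibly randomized, map $S(\mathcal D,w)\in\{0,1\}$. Its learned set is $\mathcal L=\{i:S(\mathcal D,w_i)=1\}$. For example, $S$ may ask whether a student trained on $\mathcal D$ has a neuron close to $w$, or whether its output correlates with $\sigma(w\cdot x)$.

For the Bayes predictor $\hat f=\mathbb E[f\mid\mathcal D]$, we measure the missed fraction of feature $i$ by
$$\rho_i=\frac1{v_i}\,\mathbb E_x\big[(f-\hat f)(x)\,\sigma(w_i\cdot x)\big].$$
The Bayes error is exactly $\varepsilon^{\rm BO}=\sum_iv_i^2\,\mathbb E\rho_i$. Thus $\rho_i$ is the counterpart of the term $g(1)-g(q_i)$ in [1, Result 1].

The lower bound needs none of the following hypotheses. The other results assume all four.

*(H1) Regime.* $\Delta>0$ is fixed. For some $c_0>0$, $k\le d^{3/2-c_0}$ and $d^{2+c_0}\le n\le d^{1/c_0}$.

*(H2) Readouts.* $v_j\le Cj^{-\beta}$ with $\beta>1$.

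*(H3) Teacher weights.* The $w_j$ are independent and uniform on the sphere.

*(H4) Activation.* $\sigma$ is Lipschitz, $g(1)=1$, and the Hermite coefficients $\mu_0,\mu_1,\mu_2$ vanish. The function $\psi/g$ has a unique minimizer $q$.

Under (H4), $g$ is a power series with nonnegative coefficients that starts at degree three or higher. Uniqueness of $q$ is generic (Appendix F).

### 1.2 Contributions

**A lower bound for every student (Q1; Theorem 1).** No criterion separates learned from unlearned features over fewer than order $k_c/\sqrt d$ indices. This covers the orthonormal model of [1], including $\tanh$ activations and $n=\Theta(d^2)$.

**The law of the front (Q2; Theorem 2 and Corollary 3).** Under (H1)–(H4), we find the joint limit law of the $\rho_i$ near threshold, including when $k_c=\Theta(d)$. The threshold of [1] is the centre of the front, up to $o(d^{-1/2})$.

**A rigorous leave-one-out reduction (Theorem 4).** Under (H1)–(H4), revealing all the other features adds only $o(\sqrt d)$ nats about a feature at or below threshold. This is smaller than the fluctuation that decides whether the feature is learned.

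### 1.3 Additional related works

**Sequential feature learning.** The closest work is [1], which extends the replica analysis of [5]. Neither addresses the width of a transition. Sequential learning is studied for SGD at sublinear width in [3] and for multi-index targets in [4]. A finite-size smoothing of a staircase is seen numerically, in a different model, in [6].

**Spiked tensors.** A single feature behaves like a spiked tensor. Thresholds are known to leading order for one spike [7, 8] and for finitely many [9, 10]. Our problem requires second-order precision for a number of spikes that can exceed the dimension, observed through random inputs.

**Borrowed ideas.** Gaussian fluctuations of the kind found here are known for spin glasses in a field [11], the critical random energy model [12], and channel coding [13]. Bounding the width of a transition by a change of measure is in the spirit of [14]. Appendix A adapts Kahane's inequality [15] and Guerra's interpolation [16], applied to real moments as in [17]. Appendix B uses a variant of the bounded-moment theorem [18]. Appendix E follows the mutual-information approach to generalization [19].

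## 2 Main results

**Theorem 1 (resolution limit).** *Let $\sigma$ be Lipschitz and let the unit vectors $w_j$ have an exchangeable law. There are $c,C>0$, depending only on $\sigma$, such that every learning criterion satisfies the following.*

1. *For all $i,j$,*
$$|\mathbb P(i\in\mathcal L)-\mathbb P(j\in\mathcal L)|\le C\sqrt{n/\Delta}\;|v_i-v_j|.$$
2. *For an integer $M\ge1$, let $\mathcal M$ be the set of integers $m\in[M,k-M]$ with $v_{m-M+1}-v_{m+M}\le c\sqrt{\Delta/(n\ln k)}$. Then*
$$\mathbb P\big(\mathcal L=\{1,\dots,m\}\text{ for some }m\in\mathcal M\big)\le\frac3{M^2}+\frac1k+ke^{-cn}.$$

*In particular, let $v_j\propto j^{-\beta}$ with any fixed $\beta>0$, let $n\gg\ln k$, and let $k_c$ be an index with $\lambda_{k_c}=\Theta(1)$. If $\sqrt{d\ln k}\ll k_c\le k/3$, the probability that $\mathcal L$ is an initial segment of length in $[k_c/2,2k_c]$ tends to zero.*

The exact law involves the constant
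$$s^2:=\psi(q)-\frac{q^2}2=\sum_{j\ge3}\frac{q^j}j.$$

**Theorem 2 (features at threshold).** *Assume (H1)–(H4). Consider a fixed number of distinct indices $i=i(d)$ with $\sqrt d\,(\lambda_i-\lambda_\sigma)\to a_i\in\mathbb R$. There are events $E_i$ with the following properties.*

1. *They are asymptotically independent, and*
$$\mathbb P(E_i)\to\Phi\Big(\frac{a_i\,g(q)}{2s}\Big).$$
2. *$\rho_i-\big(1-g(q)\mathbf 1_{E_i}\big)\to0$ in $L^1$.*
3. *Fix $\delta>0$ and any list of polynomially many unit vectors computed from $\mathcal D$. The probability that $E_i$ fails while some listed $u$ has $|u\cdot w_i|\ge\delta$ tends to zero.*

*Moreover $\varepsilon^{\rm BO}=o(d^{-1/2})$, so $\Delta$ may be replaced by $\Delta+\varepsilon^{\rm BO}$ in $\lambda_i$, as in [1].*

**Corollary 3 (the front).** *Assume (H1)–(H4), with $v_j=v_1j^{-\beta}$ and $v_1=\Theta(1)$. Define*
$$k_c=\Big(\frac{\lambda_1}{\lambda_\sigma}\Big)^{1/(2\beta)},\qquad \ell=\frac{s}{\beta\,\psi(q)}\cdot\frac{k_c}{\sqrt d},$$
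*and suppose $k_c\le k/2$. Call feature $i$ learned if $\rho_i\le1-g(q)/2$.*

1. *Finitely many distinct features with $(i-k_c)/\ell\to t_i\in\mathbb R$ are learned asymptotically independently, with probabilities $\Phi(-t_i)$.*
2. *If $k_c/\sqrt d\to\infty$, the probability that the learned set is an initial segment tends to zero. In that case, for fixed $t<t'$, the number of learned indices in $[k_c+t\ell,\,k_c+t'\ell]$ is $\ell\int_t^{t'}\Phi(-x)\,dx+o_{\mathbb P}(\ell)$.*

**Theorem 4 (weak coupling).** *Assume (H1)–(H4). If $\lambda_i\le\lambda_\sigma+O(d^{-1/2})$, then*
$$I\big(w_i;(w_j)_{j\ne i}\mid\mathcal D\big)=o(\sqrt d).$$

**A note on rigor.** No cavity or overlap-concentration assumption is used.

## 3 Discussion

**Three regimes.** In the setting of Corollary 3, let $n_i=\lambda_\sigma d\Delta/v_i^2$. For $n/n_i=1+O(d^{-1/2})$, feature $i$ contributes
$$v_i^2\Big[1-g(q)\,\Phi\Big(\frac{\psi(q)}{2s}\sqrt d\,\big(\tfrac n{n_i}-1\big)\Big)+o(1)\Big]$$
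to the Bayes error. Each step has relative width of order $d^{-1/2}$, while neighbouring steps are about $2\beta/i$ apart.

| Effective width | Transition windows | Features nearest to $k_c$ |
|---|---|---|
| $k_c\ll\sqrt d$ | disjoint | at most one is inside its window |
| $k_c\asymp\sqrt d$ | boundedly many overlap | independent biased coins |
| $k_c\gg\sqrt d$ | order $k_c/\sqrt d$ overlap | independent fair coins |

When $k_c=\Theta(d)$, at least order $\sqrt d$ features beyond $k_c$ are learned, and at least order $\sqrt d$ before it are missed. Since $\ell\ll k_c$, this is compatible with the scaling laws of [1].

**The lower bound is attained.** In $L^1$, $\rho_i$ differs from $1-v_i^{-1}\mathbb E_x[\hat f(x)\sigma(w_i\cdot x)]$ by $O(d^{-3/2}/v_i)$. On the front, this vanishes when $n\ll d^4$. Corollary 3 then describes a learning criterion whose front has the width allowed by Theorem 1.1, up to a constant.

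**Overlaps must be read after relabelling.** For orthonormal features and a unit vector $\hat w$ computed from the data, $\sum_j(\hat w\cdot w_j)^2\le1$. Apply Theorem 1.1 to the criterion that accepts $w$ with probability $(\hat w\cdot w)^2$. This gives
$$\mathbb E(\hat w\cdot w_i)^2\le M^{-1}+C\sqrt{n/\Delta}\,(v_{i-M+1}-v_i).$$
For power laws with $i\asymp k_c\gg\sqrt d$, a suitable $M$ makes the right side vanish. Row $i$ of a posterior sample is then asymptotically orthogonal to $w_i$, even above threshold. This is why we work with $\rho_i$.

## 4 Derivation of the main results

### 4.1 Proof of Theorem 1

Let $\mathbb P^{ij}$ be the law of $(W,\mathcal D)$ when $v_i$ and $v_j$ are exchanged. By exchangeability, $\mathcal L$ under $\mathbb P^{ij}$ has the law of $\tau_{ij}\mathcal L$ under $\mathbb P$, where $\tau_{ij}$ is the transposition. Given $W$ and the inputs, $\ln(d\mathbb P^{ij}/d\mathbb P)$ has law $\mathcal N(-V/2,V)$ under $\mathbb P$, with
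$$V=\frac{(v_i-v_j)^2}{\Delta}\sum_\mu\big(\sigma(w_i\cdot x_\mu)-\sigma(w_j\cdot x_\mu)\big)^2.$$
Pinsker's inequality gives part 1.

Now take $m\in\mathcal M$ and $m-M<i\le m<j\le m+M$. If $c$ is small enough, Bernstein's inequality gives $V\le1/(16\ln k)$ outside an event of probability $e^{-cn}$. The likelihood ratio is therefore below $1/e$ with probability at most $k^{-2}+e^{-cn}$. Hence
$$\mathbb P(\mathcal L=[m])\le e\,\mathbb P(\mathcal L=\tau_{ij}[m])+k^{-2}+e^{-cn}.$$
The set $\tau_{ij}[m]$ determines $(m,i,j)$, so the events on the right are disjoint. Averaging over the $M^2$ pairs and summing over $m$ gives part 2.

For power laws, $m\in[k_c/2,2k_c]$ and $M\le k_c/4$, we have $v_{m-M+1}-v_{m+M}=O(M\sqrt{d\Delta/n}/k_c)$. Take $M$ to be a small multiple of $k_c/\sqrt{d\ln k}$. ∎

### 4.2 One feature

From now on (H1)–(H4) hold. Put $\varphi(u)=n^{-1/2}(\sigma(u\cdot x_\mu))_\mu$. Call the design $X=(x_\mu)$ *good* if $\|X\|_{\rm op}\le3\sqrt n$ and
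$$\sup_{u,u'}|\varphi(u)\cdot\varphi(u')-g(u\cdot u')|\le\eta:=C\sqrt{d\ln n/n}.$$
By Bernstein's inequality on a $1/n$-net, $X$ is good w.o.p. On a good design $\varphi$ is $C$-Lipschitz. The Sudakov–Fernique inequality and Gaussian concentration then give
$$\mathbb E_z\sup_u|\varphi(u)\cdot z|^2\le Cd.\tag{1}$$

We prove limits along arbitrary sequences of parameters and good designs, so they hold uniformly. Negligible events are dropped from expectations of variables with polynomially bounded moments.

Fix a good design and $\lambda\le2\lambda_\sigma$. Let $A=\sqrt{\lambda d}\,\varphi$ and $Y=A(w)+z$, with $w$ uniform. For $\lambda=\lambda_i$, this is the problem of learning $w_i$ when the other features are revealed. The posterior $\langle\cdot\rangle$ has density $e^H/Z$, where
$$H(u)=A(u)\cdot Y-\tfrac12|A(u)|^2,\qquad Z=Z(Y)=\int e^{H(u)}du.$$
Since $Z$ is a likelihood ratio, $\mathbb EZ^{-1}=1$ and $\mathbb P(Z\le x)\le x$. We often use that, given $Y$, the vector $w$ is itself a posterior sample.

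Fix any constant $0<\delta_0<\min\{q/2,\,1/(16\lambda_\sigma)\}$. Set
$$\omega=(1+d\eta)\ln^2d=o(\sqrt d),\qquad r=\sqrt{8\omega/d},$$
$$Z_+(u)=\int_{|u\cdot u'|>\delta_0}e^{H(u')}du',\qquad Z_0=Z-Z_+(w).$$
Call $u$ *diffuse* if $\ln Z_+(u)\le-\omega$, *condensed* if $\ln Z_+(u)\ge\omega$, and *marginal* otherwise.

We have $\lambda|g(m)|\le m^2/8$ for $|m|\le\delta_0$, and $\int e^{d(u\cdot w)^2/4}du\le2$. Hence
$$\int_{x\le|u\cdot w|\le\delta_0}e^{\lambda dg(u\cdot w)}du\le2e^{-dx^2/8}.\tag{2}$$
Since $\mathbb E_ze^{H(u)}=e^{A(u)\cdot A(w)}$ and $Z\ge e^{-\omega/2}$ w.o.p., it follows that
$$\mathbb EZ_0\le e^{o(\omega)},\qquad \mathbb E\langle\mathbf 1\{r<|u\cdot w|\le\delta_0\}\rangle\ \text{ is negligible}.\tag{3}$$

**Proposition 5.** *Suppose $\sqrt d(\lambda-\lambda_\sigma)\to a$. Put $\mathcal X=d^{-1/2}\ln Z_+(w)$ and $E=\{\ln Z\ge\omega\}$.*

1. *For $x\ge0$, $\mathbb P(\mathcal X>x)\to\Phi\big((ag(q)/2-x)/s\big)$. If $x_d\to0$, then $\mathbb P(|\mathcal X|\le x_d)\to0$.*
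2. *Up to probability $o(1)$, $E=\{\mathcal X>0\}$ and $w$ is diffuse off $E$. Also $d^{-1/2}\ln Z=\max(\mathcal X,0)+o_{\mathbb P}(1)$.*
3. *$\varphi(w)\cdot\langle\varphi\rangle=g(q)\mathbf 1_E+o_{\mathbb P}(1)$.*

All the features are observed through the same noise. The next lemma shows that this does not align their posteriors.

**Lemma 6.** *Let $\lambda\to\lambda_\sigma$ and let $w,w'$ be independent and uniform. Let $u,u'$ be conditionally independent posterior samples for $Y=A(w)+z$ and for $A(w')+z$. Then $\mathbb P(\ln Z(Y)\ge\omega,\ |u\cdot u'|>r)$ is negligible.*

### 4.3 Proof of Theorem 4

Write $y/\sqrt\Delta=A+B+z$, where $A=A(w)$ is the contribution of $w=w_i$ and $B$ is that of the other features. Given $X$, the three terms are independent.

For a signal $S$, let $I_S=I(S;S+z)$ and $h_S=S-\mathbb E[S\mid S+z]$, both given $X$. By the chain rule, the information in Theorem 4 is
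$$J=\mathbb E[I_A+I_B-I_{A+B}].$$
The same identity shows that $I_S$ is subadditive over independent signals.

Multiply every signal by $\sqrt\tau$, with $0<\tau\le1$, so that $\lambda=\tau\lambda_i$. The I-MMSE theorem [20] states that $I_S$ is concave in $\tau$ and that $\tau\,\partial_\tau I_S=\frac12\mathbb E|h_S|^2$.

The vectors $h_A$ and $h_B$ are the errors in estimating $A+B$ when $B$, respectively $A$, is revealed. Thus $\mathbb E\,h_{A+B}\cdot h_A=\mathbb E|h_A|^2$, and likewise for $B$. Expanding $\mathbb E|h_{A+B}-h_A-h_B|^2\ge0$ gives
$$\tau J'(\tau)\le\Gamma:=\mathbb E\,h_A\cdot h_B.\tag{4}$$

Beyond independence, we need only one fact about $B$. On a good design, feature $j$ has information at most $C\lambda_jd$. It also has information at most $Cd\ln d$, as one sees by rounding $w_j$ to a $1/n$-net. Put $k_*=\sum_j\min(1,\lambda_j)$. For every sum $S$ of features,
$$\mathbb E[|h_S|^2\mid X]\le2I_S\le N:=Cdk_*\ln d.\tag{5}$$
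Since $k_*\le\min\{k,\,C(n/d)^{1/(2\beta)}\}$, hypotheses (H1) and (H2) give
$$k_*\big(d^{-3/2}+\sqrt{d/n}+d^{3/2}/n\big)\le d^{-c}.\tag{6}$$

**Proposition 7.** *Let $\lambda_-=\lambda_\sigma-d^{-1/2}\ln^2d$, and let $p(\lambda)$ be the probability that $w$ is marginal.*

1. *For $\lambda\le2\lambda_\sigma$, $\mathbb E(A(w)\cdot h_B)^2\le d^{1/2-c}$.*
2. *For $\lambda\le\lambda_-$, $\Gamma\le d^{1/2-c}$.*
3. *For $\lambda_-\le\lambda\le\lambda_\sigma+O(d^{-1/2})$, $\Gamma\le d^{1-c}+Cd\sqrt{p(\lambda)}$.*

Integrate (4) from $\tau=1/d$, where $J\le\mathbb EI_A\le C$. This gives
$$J\le o(\sqrt d)+C\sqrt d\int_{-\ln^2d}^{C}\sqrt{p(\lambda_\sigma+a/\sqrt d)}\;da.$$
The integrand tends to zero pointwise by Proposition 5.1. By Markov's inequality and the moment bound (13) of Appendix B, it is at most $Ce^{ca}$ plus a negligible term. Dominated convergence finishes the proof. ∎

### 4.4 Proof of Theorem 2

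Let $E_i$ be the event $E$ for feature $i$.

**Independence.** The limiting probabilities come from Proposition 5. Given $(X,z)$, the partition functions of distinct features are independent. It remains to show that their conditional laws concentrate.

Let $\chi$ be smooth, equal to $0$ below some $x>0$ and to $1$ above $2x$. Since $\nabla_z\ln Z=\langle A\rangle$, the Gaussian Poincaré inequality and Lemma 6 give
$$\operatorname{Var}_z\,\mathbb E_w\,\chi\Big(\frac{\ln Z}{\sqrt d}\Big)\le\frac{C_x}d\,\mathbb E\big[\mathbf 1\{\ln Z\ge\omega\}\,|A(u)\cdot A(u')|\big]\to0.$$
Expectations of products of such functions therefore factorize asymptotically. Letting $x\downarrow0$ proves part 1.

**The Bayes predictor.** For a signal $S$ with an independent copy $S'$, define
$$\Psi_S(z)=\ln\mathbb E_{S'}\exp\big(z\cdot(S'-S)-\tfrac12|S'-S|^2\big).$$
This function is convex in $z$, with gradient $-h_S$.

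The variable $\mathcal J=\Psi_{A+B}-\Psi_A-\Psi_B$ is the conditional information density whose mean is $J$. In particular $\mathbb Ee^{-\mathcal J}\le1$. So $\mathbb E|\mathcal J|\le J+2=o(\sqrt d)$ by Theorem 4.

Let $\gamma_1(x)$ and $\gamma_2(x)$ be the values of $\Psi_{A+B}$ and $\Psi_A+\Psi_B$ at $z+x\varphi(w)$. For $0<\delta<1$, convexity gives
$$|\gamma_1'(0)-\gamma_2'(0)|\le\gamma_2'(\delta)-\gamma_2'(-\delta)+\frac1\delta\sum_{x\in\{0,\pm\delta\}}|\gamma_1(x)-\gamma_2(x)|.$$
The shifts of $z$ by $\pm\delta\varphi(w)$ have likelihood ratios within $C\delta$ of $1$ in $L^2$. So the sum is $o_{\mathbb P}(\sqrt d)$. For the same reason, and by Proposition 7.1,
$$\mathbb E[\gamma_2'(\delta)-\gamma_2'(-\delta)]\le C\delta\,\|\gamma_2'(0)\|_{L^2}\le C\delta\sqrt d.$$

Let $d\to\infty$ and then $\delta\to0$. With Propositions 7.1 and 5.3, we obtain
$$\hat\rho_i:=\frac{\varphi(w)\cdot h_{A+B}}{\sqrt{\lambda d}}=\frac{\varphi(w)\cdot(h_A+h_B)}{\sqrt{\lambda d}}+o_{\mathbb P}(1)=1-g(q)\mathbf 1_{E_i}+o_{\mathbb P}(1).$$
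Since $h_S=\mathbb E[z\mid S+z]-z$, inequality (1) bounds $\hat\rho_i$ in $L^2$. The convergence therefore holds in $L^1$.

The variable $\hat\rho_i$ is $\rho_i$ with $\mathbb E_x$ replaced by the average over training inputs. Appendix E shows that $\mathbb E|\rho_i-\hat\rho_i|\to0$ and that $\varepsilon^{\rm BO}=o(d^{-1/2})$. This proves part 2 and the last claim.

**Other students.** Choose $\delta_0\le\delta^2/2$, which does not change $E_i$. Suppose the diffuse points of a cap $\{u\cdot e\ge\delta\}$ have posterior mass $p$. Two independent samples from this set have mean overlap at least $\delta^2$. Their overlap thus exceeds $\delta_0$ with probability at least $\delta^2/2$.

By the definition of a diffuse point, $p\,\delta^2/2\le e^{-\omega}/Z$, simultaneously for all $e$. Given $(X,Y,B)$, which determine $\mathcal D$, the law of $w$ is the one-feature posterior. A union bound over the list, together with $\mathbb EZ^{-1}=1$ and Proposition 5.2, proves part 3. ∎

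**Proof of Corollary 3.** Since $\lambda_i=\lambda_\sigma(k_c/i)^{2\beta}$, part 1 is Theorem 2. If $\ell\to\infty$, the $p$ indices following $k_c$ give asymptotically independent fair coins. They are consistent with an initial segment with limiting probability $(p+1)2^{-p}$, and $p$ is arbitrary. The count follows from part 1, applied to pairs, and Chebyshev's inequality. ∎

## 5 Conclusion and limitations

The ordered staircase of [1] cannot persist much beyond $k_c=\sqrt d$. Under (H1)–(H4), it gives way to a random front whose centre, width and local law are explicit.

Only Theorem 1 covers orthonormal features, a linear component in $\sigma$, exponents $\beta\le1$, and $n=\Theta(d^2)$. We expect the centre of the front to shift in some of these cases and have not computed the shift. Theorem 2 concerns features within $O(d^{-1/2})$ of threshold. No claim is made about efficient algorithms.

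## A Gaussian comparison

**Lemma 8.** *Let $G_0,G_1$ be finite-dimensional centred Gaussian fields with bounded covariances $C_0,C_1$, and let $\nu$ be a nonzero finite measure. Put*
$$M_j=\int e^{G_j(u)-C_j(u,u)/2}d\nu,\qquad \mathcal E=\iint_{C_1<C_0}e^{C_0}\,d\nu\,d\nu.$$
*For $0<p\le2$,*
$$\operatorname{sign}(p-1)\,(\mathbb EM_1^p-\mathbb EM_0^p)\ge-\|C_1-C_0\|_\infty\,\mathcal E^{p/2}.$$

*Proof.* Take the fields independent. Let $e_x(u)$ be the mean-one exponential of $\sqrt x\,G_1(u)+\sqrt{1-x}\,G_0(u)$, and let $M_x=\int e_x\,d\nu$. Gaussian integration by parts gives
$$\partial_x\mathbb EM_x^p=\tfrac12p(p-1)\,\mathbb E\Big[M_x^{p-2}\iint(C_1-C_0)\,e_x\otimes e_x\Big].$$
Let $D=\iint_{C_1<C_0}e_x\otimes e_x$. Then $D\le M_x^2$ and $\mathbb ED\le\mathcal E$. Therefore $\mathbb EM_x^{p-2}D\le\mathbb ED^{p/2}\le\mathcal E^{p/2}$. ∎

**The fields.** For $0\le m\le1-1/d$, put $b=\lambda g'(m)$ and $\vartheta=bm-\lambda g(m)$. Both are nonnegative and nondecreasing in $m$. Moreover,
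$$\lambda g(R)+\vartheta\ge bR\qquad(-m\le R\le1).\tag{7}$$
For $R\ge0$ this is convexity. For $R<0$, use $g(R)\ge-g(|R|)\ge g'(m)R$.

Let $\xi$ and $\zeta$ be independent standard Brownian motions in $\mathbb R^d$ and $\mathbb R$. We compare
$$G_1(u)=A(u)\cdot z+\sqrt d\,\zeta(\vartheta+\lambda\eta),\qquad G_0(u)=\sqrt d\,\xi(b)\cdot u.\tag{8}$$
By (7), $C_1\ge C_0$ whenever $u\cdot u'\ge-m$.

**The linear field.** The integral $\int e^{\mathsf h\cdot u}du$ increases with $|\mathsf h|$. Compare it with the integral against $\mathcal N(0,(1-m)I/d)$, restricted to norms at least one. The bound $\mathbb P(\chi_d^2\ge x)\ge2p_d(x)$, where $p_d$ is the $\chi_d^2$ density, and Stirling's formula give
$$\ln\int e^{\mathsf h\cdot u}du\le\frac{(1-m)|\mathsf h|^2}{2d}+\frac d2\Big[\frac m{1-m}+\ln(1-m)\Big]+C\ln d.$$
For a unit vector $e$, insert $\mathbf 1\{u\cdot e\ge m\}\le\exp\big(\frac{dm}{1-m}(u\cdot e-m)\big)$. This yields
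$$\ln\int_{u\cdot e\ge m}e^{G_0(u)-db/2}du\le-\frac d2\,[\psi(m)+bm]+\sqrt d\,U_m+C\ln d,\tag{9}$$
where
$$U_m=\frac{(1-m)(|\xi(b)|^2-db)}{2\sqrt d}+m\,\xi(b)\cdot e.$$
The variables $U_m$ have bounded exponential moments. At $(\lambda,m)=(\lambda_\sigma,q)$, stationarity gives $b=q/(1-q)$, and $U_q$ is asymptotically centred Gaussian with variance
$$\frac{q^2(1+q)}{2(1-q)}=s^2+\vartheta.\tag{10}$$

**Caps and slices.** Fix $\theta>0$ and let $t=\theta/\sqrt d$. Apply Lemma 8 to (8) on the cap $\{u\cdot e\ge m\}$, with $p=t$. The cap has measure at most $d(1-m^2)^{d/2}$. Since $\ln(1+m)\le m$, we get $\mathcal E^{1/2}\le d\,e^{-d[\psi(m)+bm]/2}$.

Now use (9) and divide by the moment of the independent factor containing $\zeta$. Uniformly in $m$ and $\lambda$,
$$\mathbb E\Big(\int_{u\cdot e\ge m}e^{A(u)\cdot z-|A(u)|^2/2}du\Big)^t\le d^C\,e^{td[F(\lambda,m)/2-\lambda g(m)]}.\tag{11}$$
On the slice $m\le|u\cdot w|\le m+1/d$, we have $A(u)\cdot A(w)\le\lambda dg(m)+o(\omega)$. Hence
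$$\mathbb E\Big(\int_{\text{slice}}e^{H}\Big)^t\le d^C\,e^{tdF(\lambda,m)/2}.\tag{12}$$

## B Proof of Proposition 5

**Upper moment bound.** First note that $q>1/2$. Indeed, $q\psi'(q)=\lambda_\sigma qg'(q)\ge3\psi(q)$. Comparing power series gives $q^2/2<q^4/(1-q)$.

Let $\lambda\to\lambda_\sigma$, and let $I=[q-\delta,q+\delta]$ with $\delta\to0$ slowly. By (12) and uniqueness of $q$, the slices of $Z_+(w)$ outside $\pm I$ have total $t$-th moment at most $e^{-d^{1/4}}$.

If $\sigma$ is not even, the same holds for $-I$, because there $g(-m)\le g(m)-c$. If $\sigma$ is even, $-I$ doubles the contribution of $I$, and $2^t\to1$. It remains to bound $Z_I=\int_{u\cdot w\in I}e^H$.

Let $m(u)$ be $u\cdot w$ rounded down to the grid $q-\delta+\mathbb Z/d$. Use the fields (8) with $m=m(u)$, and the measure
$$d\nu=\mathbf 1\{u\cdot w\in I\}\,e^{d[\lambda g(m(u))+\vartheta(m(u))/2]}\,du.$$
The Brownian covariances of two points are evaluated at $m=\min\{m(u),m(u')\}>1/2$. Their overlap is at least $2m^2-1\ge-m$. So $C_1\ge C_0$ everywhere by (7), and $\mathbb EM_1^t\le\mathbb EM_0^t$. With (9), this gives
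$$\mathbb EZ_I^t\cdot\mathbb Ee^{\theta\min_m\zeta(\vartheta(m)+\lambda\eta)}\le(1+o(1))\,e^{td\max_IF/2}\;\mathbb Ee^{\theta\max_mU_m}.$$

The processes $\zeta$, $\xi(b)\cdot w$ and $(|\xi(b)|^2-db)/\sqrt d$ are martingales. Their increments over the relevant interval have variance $O(\delta)$. By Doob's inequalities, the minimum and maximum may be replaced by the values at $q$. Using (10) and $F(\lambda_\sigma,\cdot)\le0$, we obtain
$$\mathbb Ee^{\theta\mathcal X}\le(1+o(1))\exp\Big(\frac\theta2\sqrt d\,(\lambda-\lambda_\sigma)(g(q)+o(1))+\frac{\theta^2s^2}2\Big)+e^{-d^{1/4}}.\tag{13}$$

**Lower moment bound.** Let $m$ maximize $F(\lambda,\cdot)$ on $[q/2,1)$. Then $m\to q$, $b=m/(1-m)$, and $F(\lambda,m)\ge(\lambda-\lambda_\sigma)g(q)$.

Apply Lemma 8 to (8) on the whole sphere, with $p=1+t$. Here $\mathcal E\le e^{-dbm}$. On each side, use one power of the partition function as a change of measure. This gives
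$$e^{t(1+t)d(\vartheta+\lambda\eta)/2}\;\mathbb EZ^t\ge\mathbb E\Big(e^{-db/2}\int e^{\mathsf h\cdot u}du\Big)^t-e^{-cd},\qquad \mathsf h=\sqrt d\,\xi(b)+db\,w.$$

Restrict the integral to the cap of height $\sqrt m$ around $\mathsf h$, whose measure is at least $d^{-C}(1-m)^{d/2}$. By the delta method, $(\sqrt m\,|\mathsf h|-db)/\sqrt d$ is asymptotically centred Gaussian with variance (10). Also $b+\ln(1-m)-\vartheta=F(\lambda,m)$. Fatou's lemma gives
$$\liminf\mathbb EZ^t\ge L(\theta):=\exp\big(\theta ag(q)/2+\theta^2s^2/2\big).$$
Finally, $Z^t\le Z_+(w)^t+Z_0^t$, and $\mathbb EZ_0^t\le1+o(1)$ by (3).

**Identifying the limit.** Let $P$ be a subsequential limit law of $\mathcal X$ on $[-\infty,\infty)$, and let $Q=\mathcal N(ag(q)/2,s^2)$. Bound (13) at $2\theta$ gives uniform integrability, so
$$L(\theta)-1\le\int e^{\theta x}dP\le L(\theta)\qquad(\theta>0).$$

Consider the entire function $\Upsilon(\theta)=\int_{x>0}e^{\theta x}\,d(P-Q)$. It is bounded by $2$ on the left half-plane and on the positive real axis. For $\alpha\ge0$ it satisfies $|\Upsilon(\alpha+i\alpha')|\le Ce^{C\alpha^2}$.

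For $\epsilon>0$, the function $\Upsilon(\theta)e^{i\epsilon\theta^2}$ is bounded by $\max(2,C)$ on both sides of the sector $0\le\alpha'\le C\alpha/(2\epsilon)$. It has order at most two, and the sector has opening less than $\pi/2$. By the Phragmén–Lindelöf principle, the bound holds inside.

Letting $\epsilon\to0$ and conjugating shows that $\Upsilon$ is bounded, hence constant. It vanishes at $-\infty$, so $P=Q$ on $(0,\infty)$. The upper moment bound now gives
$$P(\{0\})\le\int_{x\le0}e^{\theta x}dQ,$$
which tends to zero as $\theta\to\infty$. This proves part 1.

Part 2 follows because $\omega=o(\sqrt d)$, while $Z_0\le e^{\omega/2}$ and $Z\ge e^{-\omega/2}$ w.o.p.

For part 3, on $E$ the posterior concentrates on $u\cdot w\in I$, or on $\pm I$ if $\sigma$ is even. When $w$ is diffuse, (3) shows that it concentrates on $|u\cdot w|\le r$. ∎

## C Proof of Lemma 6

Put $z'=z+A(w')-A(u')$ and $Y'=A(w)+z'$. Exchanging $w'$ with its posterior sample $u'$ preserves the joint law and exchanges $z$ with $z'$. Hence $w,u',z'$ are independent, $z'$ is standard Gaussian, and the pair $(Y,Y')$ is exchangeable. Moreover,
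$$H_Y(u)=H_{Y'}(u)+A(u)\cdot A(u')-A(u)\cdot A(w').\tag{14}$$

Since $w'$ is independent of $Y$, the posterior mass outside $D=\{u:|u\cdot w'|\le r\}$ has negligible mean. On $D$, the last term of (14) is $O(dr^3+d\eta)=o(\omega)$.

**Macroscopic overlaps.** W.o.p. $|w\cdot u'|\le r$. Consider the points of $D$ with $x:=|u\cdot w|>\delta_0$ and $x':=|u\cdot u'|>\delta_0$. Divide them into $O(d^2)$ cells by rounding $(u\cdot w,\,u\cdot u')$ to a grid of mesh $1/d$.

Each cell lies in a cap of height $m=\sqrt{x^2+x'^2}+o(1)$ whose axis depends only on $(w,u')$. Apply (11) to $z'$. W.o.p., each cell contributes to $Z(Y)$ at most
$$\exp\Big(d\big[\tfrac12F(\lambda,m)-\lambda\big(g(m)-g(x)-g(x')\big)+o(1)\big]\Big).$$
Here $F(\lambda,m)\le o(1)$. Every monomial of $g$ has degree at least three, so $g(m)-g(x)-g(x')\ge c$ by compactness. The total contribution is at most $e^{-cd}$.

On $\{\ln Z(Y)\ge\omega\}$, the region $x\le\delta_0$ has negligible expected posterior mass by (3). On this event, the posterior is therefore carried by $D\cap\{|u\cdot u'|\le\delta_0\}$, up to a negligible error.

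**Small overlaps.** The vector $u'$ is uniform and independent of $Y'$. By (14), (2) and Markov's inequality, w.o.p. we have, for $\varrho\in\{0,r\}$,
$$\int_{D\cap\{\varrho\le|u\cdot u'|\le\delta_0\}}e^{H_Y}\le Z(Y')\,e^{\omega/3-d\varrho^2/8}.\tag{15}$$
Taking $\varrho=0$ shows that, w.o.p., $\ln Z(Y)\ge\omega$ implies $Z(Y)\le e^{\omega/2}Z(Y')$. By exchangeability, the same holds with $Y$ and $Y'$ interchanged.

On $\{\ln Z(Y)\ge\omega\}$ we thus have $Z(Y')\le e^{\omega/2}Z(Y)$ w.o.p., whether or not $\ln Z(Y')\ge\omega$. Then (15) with $\varrho=r$ bounds the remaining posterior mass by $e^{-\omega/6}$. ∎

## D Proof of Proposition 7

Given $X$, the vector $h_B$ is centred and $w$ is independent of $(B,z)$. Thus
$$\Gamma=-\mathbb E\,\bar A\cdot h_B,\qquad\bar A(z):=\mathbb E_w\langle A\rangle.$$
Let $\Sigma=\int A(u)A(u)^\top du$ and $C_B=\mathbb E[h_Bh_B^\top\mid X]$. Since $-h_B$ is also the error in estimating $z$, we have $0\preceq C_B\preceq I$. By (5), $\operatorname{Tr}C_B\le N$ on good designs.

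### Part 1

The quantity to bound is $\mathbb E\operatorname{Tr}\Sigma C_B$. Split each function $u\mapsto\sigma(u\cdot x_\mu)$ into spherical harmonics of degree at most two and a remainder $f_\mu$. This splits $\Sigma$ into positive semidefinite parts $\Sigma_{\le2}+\Sigma_{\ge3}$.

Let $R$ be the overlap of two independent uniform vectors. By parity and $\mathbb ER^{2j}=O(d^{-j})$,
$$\mathbb E\operatorname{Tr}\Sigma_{\le2}=\lambda d\;\mathbb E\Big[g(R)\Big(1+dR+\tfrac{d+2}2(dR^2-1)\Big)\Big]=O(1).$$

The kernel $g(u\cdot u')$ has trace one, and each space of harmonics of degree at least three has dimension at least $cd^3$. So $\|\mathbb Ef_\mu\otimes f_\mu\|\le Cd^{-3}$.

Rudelson's lemma [21], applied after symmetrization in the span of the vectors, gives for i.i.d. vectors in a Hilbert space
$$\mathbb E\Big\|\frac1n\sum_\mu f_\mu\otimes f_\mu\Big\|\le2\|\mathbb Ef_1\otimes f_1\|+\frac{C\ln n}n\,\mathbb E\max_\mu\|f_\mu\|^2.$$
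Here $\|f_\mu\|^2\le C(1+|x_\mu|^2/d)$. Hence $\mathbb E\|\Sigma_{\ge3}\|\lesssim d^{-2}+d/n$. By (6),
$$\mathbb E\operatorname{Tr}\Sigma C_B\lesssim1+k_*/d+k_*d^2/n\le d^{1/2-c}.$$

### Part 2

**The affine part.** Given $X$, let $\Pi$ be the orthogonal projection onto affine functions of $z$. The linear coefficient of $\Pi\bar A$ is $\mathbb E[\operatorname{Cov}(A\mid Y)\mid X]\preceq\Sigma$. Gaussian integration by parts gives $\mathbb E[h_Bz^\top\mid X]=-C_B$. Up to a negligible term,
$$\Gamma\le\mathbb E\operatorname{Tr}\Sigma C_B+\sqrt{N\;\mathbb E|(1-\Pi)\bar A|^2}.$$
By (6) and part 1, it suffices to prove
$$\mathbb E|(1-\Pi)\bar A|^2\lesssim d^{-3/2}+d^{3/2}/n.\tag{16}$$
In the rest of this part, we also average over $X$.

**Overlaps below threshold.** For two posterior samples, put $R=u\cdot u'$, $K=\varphi(u)\cdot\varphi(u')$ and $T=\lambda dK$. We claim that w.o.p.
$$|R|\lesssim d^{-1/2},\qquad|T|\lesssim d^{-1/2}+d/\sqrt n.\tag{17}$$

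We may take $u'=w$. For $m\ge\delta_0/2$ we have $F(\lambda,m)\le-cd^{-1/2}\ln^2d$. So (12) shows that $w$ is diffuse w.o.p., and hence that $|R|\le\delta_0$ w.o.p.

For any event $\mathcal A$ depending on $(X,w,u)$ and any $x>0$,
$$\mathbb P(\mathcal A)\le x+x^{-1}\iint\mathbb E_X[\mathbf 1_{\mathcal A}\,e^{T}]\,du\,dw.$$
For fixed $u,w$, we have $\mathbb E_Xe^{\theta(K-g(R))}\le e^{C\theta^2/n}$ when $|\theta|\le cn$. Use this with $\theta=\lambda d$ and $\theta=\lambda d\pm\sqrt n$, together with (2) and $n\ge d^2$. On $\{|R|\le\delta_0\}$, the events $|R|>\ln d/\sqrt d$ and $|K-g(R)|>\ln^2d/\sqrt n$ then have negligible integrals. This proves (17).

The same bounds hold for the posterior $\langle\cdot\rangle_-$ that omits sample $\mu$.

**Leaving one sample out.** Put $\alpha^2=\lambda d/n$, so that $A_\mu(u)=\alpha\,\sigma(u\cdot x_\mu)$. W.o.p., $\sup_u|A_\mu(u)|\le d^{-c}$ and $|z_\mu|\le\ln d$. Expanding the weight $e^{A_\mu Y_\mu-A_\mu^2/2}$ gives
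$$\big|\langle A_\mu\rangle-\langle A_\mu\rangle_--z_\mu\operatorname{Var}_-(A_\mu)\big|\lesssim\langle|A_\mu|^3\rangle_-+|A_\mu(w)|^3.$$
The right side is $O(\alpha^3)$ in $L^2$, because $x_\mu$ is independent of $w$ and of $\langle\cdot\rangle_-$.

The covariance of $\sigma^2(u\cdot x_\mu)$ and $\sigma^2(u'\cdot x_\mu)$ is at most $C|R|$ in absolute value. So (17) gives $\mathbb E\langle\sigma^2-1\rangle_-^2\lesssim d^{-1/2}$. Similarly,
$$\mathbb E\langle\sigma\rangle_-^4\le C\big(\mathbb E\langle\sigma\rangle_-^2\big)^{1/2}\lesssim d^{-3/4}.$$
Consequently,
$$\big\|\langle A_\mu\rangle-\langle A_\mu\rangle_--\alpha^2z_\mu\big\|_{L^2}^2\lesssim\alpha^4d^{-1/2}.\tag{18}$$

The term $\alpha^2z_\mu$ is affine. For $\langle A_\mu\rangle_-$, we use the inequality $\mathbb E|(1-\Pi)G|^2\le\mathbb E\|\nabla_z^2G\|_F^2$, which follows from the Hermite expansion.

The Hessian of $\langle A_\mu\rangle_-$ is a third posterior cumulant. Its squared norm, averaged over $x_\mu$, is a sum of boundedly many terms $\pm\alpha^2\langle g(R)\,T\,T'\rangle_-$. Each factor involves two distinct replicas. By (17) and Jensen's inequality,
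$$\mathbb E\big|(1-\Pi)\mathbb E_w\langle A_\mu\rangle_-\big|^2\lesssim\alpha^2d^{-3/2}\,(d^{-1}+d^2/n).$$
Adding (18) and summing over $\mu$ proves (16).

### Part 3

Split $\langle A\rangle$ according to whether the sample is diffuse, condensed or marginal.

For the diffuse part, consider two posterior samples of which the first is diffuse. Their overlap exceeds $\delta_0$ in absolute value with probability at most $\mathbb E[e^{-\omega}/Z]=e^{-\omega}$. Together with (3), this gives, up to a negligible term,
$$\mathbb E|\langle A\,\mathbf 1_{\rm diffuse}\rangle|^2\le Cd(r^3+\eta).$$

A condensed sample forces $\ln Z\ge\omega$. Lemma 6 therefore gives the same bound for $\mathbb E|\mathbb E_w\langle A\,\mathbf 1_{\rm condensed}\rangle|^2$.

We have $r^3+\eta\lesssim d^{-3/2}+\sqrt{d/n}$. By Cauchy–Schwarz and (6), these two parts contribute at most $C\sqrt{Nd(r^3+\eta)}\le d^{1-c}$ to $\Gamma$.

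The marginal part contributes at most
$$\mathbb E\Big[\langle\mathbf 1_{\rm marginal}\rangle\,\sup_u|A(u)\cdot h_B|\Big]\le Cd\sqrt{p(\lambda)},$$
by (1) and $h_B=\mathbb E[z\mid B+z]-z$. ∎

## E From training inputs to test inputs

Let $W^1$ be a sample from the full posterior. Let $\delta f$ be the difference between the networks with weights $W$ and $W^1$. Since $\sum_jv_j\le C$, it is a centred $C$-Lipschitz function. Write $\|\delta f\|^2=\mathbb E_x\,\delta f(x)^2$.

The design $X$ is independent of $W$, and $W^1$ depends on $W$ only through $\mathcal D$. By (5),
$$I(X;W,W^1)\le I(\mathcal D,W;W^1)=I(\mathcal D;W)\lesssim N.$$

Let $U$ be either $(\delta f)^2$ or $\delta f\cdot\sigma(w_i\cdot x)$. Let $\mathcal R_U$ be its training average minus its population average. Take $\kappa=c/\ln n$ with $c$ small. Truncating both factors of $U$ at $C\sqrt{\ln n}$ gives
$$\mathbb E_x[U^2e^{\kappa|U|}]\le C\ln n\,\|\delta f\|^2+n^{-2}.$$
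If the design were independent of $(W,W^1)$, we would therefore have
$$\mathbb E\exp\big(\kappa n|\mathcal R_U|-\tfrac12\kappa n\|\delta f\|^2\big)\le2e.$$
By the Donsker–Varadhan inequality, under the true joint law,
$$\mathbb E|\mathcal R_U|\le\tfrac12\mathbb E\|\delta f\|^2+\frac{I(X;W,W^1)+2}{\kappa n}.$$

By (5), the training average of $(\delta f)^2$ has mean $\lesssim N/n$. The first choice of $U$ and (6) then give
$$\varepsilon^{\rm BO}=\tfrac12\mathbb E\|\delta f\|^2\lesssim k_*d/n\le d^{-1/2-c}.$$
The second choice gives
$$\mathbb E|\rho_i-\hat\rho_i|\lesssim\frac N{nv_i}\lesssim k_*\sqrt{d/n}\le d^{-c}.\qquad∎$$

## F Uniqueness of $q$ is generic

For $0<\gamma<1$, consider the smoothed activation $x\mapsto\mathbb E\,\sigma(\sqrt\gamma\,x+\sqrt{1-\gamma}\,G)$, with $G$ standard Gaussian. It is Lipschitz and has kernel $g(\gamma m)$.

The function $\max_m[\ln g(\gamma m)-\ln\psi(m)]$ is convex in $\ln\gamma$, so it is differentiable outside a countable set. At a point of differentiability, all maximizers share the same value of $\gamma mg'(\gamma m)/g(\gamma m)$. By stationarity this value equals $m\psi'(m)/\psi(m)$, which is strictly increasing in $m$. The maximizer is therefore unique.

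So every nonzero Lipschitz activation with $\mu_0=\mu_1=\mu_2=0$ satisfies (H4) after smoothing and normalization, for all but countably many $\gamma$.
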